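\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb R}
\newcommand{\Law}{\mathcal L}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\numberwithin{thm}{section}
\numberwithin{lem}{section}
\numberwithin{cor}{section}
\numberwithin{rem}{section}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textsc{\large Total variation and entropy convergence of the $k^{th}$ extreme\\ under log-concave dependence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.4in}

\noindent {\bf Abstract:} Call a random vector max log-concave if the maximum of each of its subvectors has a log-concave distribution function. Samples from a nonincreasing density, Gaussian vectors and log-concave vectors all have this property. For fixed $k$, we prove that if the $k^{th}$ largest coordinates of such vectors converge weakly to a continuous law, then they converge in total variation. No independence, mixing or bound on the dimension is required. For log-concave vectors of growing dimension, with identically distributed nondegenerate coordinates and a bounded mean number of exceedances of each level, weak convergence also implies convergence of entropy. Under moment and $L^p$ bounds, the errors in total variation and in entropy are at most the square root of the Kolmogorov distance, up to logarithms. This exponent is optimal among max log-concave vectors for every $k\geq2$. We deduce entropy convergence for the $k^{th}$ extreme of stationary Gaussian sequences under Berman's condition, of the eigenvalue gaps of Haar unitary matrices, and of the planar discrete Gaussian free field.

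\vspace{0.2in} \noindent {\bf Keywords:} Entropy convergence, $k^{th}$ extreme, Dependent extremes, Log-concavity, Total variation.

\vspace{0.2in} \noindent {\bf MSC 2020 classification:} 60G70, 60F05, 94A17

\section{Introduction}

The Shannon (1948) entropy of a probability density function (pdf) $f$, and its relative entropy with respect to a pdf $g$, are
\[
h(f)=-\int_\Real f\log f\,dx,\qquad D(f\|g)=\int_\Real f\log (f/g)\,dx .
\]
Neither is continuous under weak convergence, because a density can oscillate rapidly while its distribution function (df) hardly moves.

The $k^{th}$ extreme of a random vector $X=(X_1,\ldots,X_d)$ is its $k^{th}$ largest coordinate $X^{(k)}=X_{d-k+1:d}$. For iid random variables (rvs) in the domain of attraction of a max stable law $H$, the normalized $k^{th}$ extreme converges weakly to the law with pdf $H'(-\log H)^{k-1}/(k-1)!$. In the Gumbel and Weibull cases this pdf is
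\[
\lambda^{(k)}(x)=\frac{e^{-kx}e^{-e^{-x}}}{(k-1)!},\quad x\in\Real;\qquad
\psi_\alpha^{(k)}(x)=\frac{\alpha|x|^{\alpha k-1}e^{-|x|^\alpha}}{(k-1)!},\quad x<0 .
\]
Weak limit theorems, with these and other limits, are known for many dependent models. See Leadbetter et al. (1983) for stationary sequences, Ben Arous and Bourgade (2013) and Feng and Wei (2018) for eigenvalue gaps, and Biskup and Louidor (2018) for the Gaussian free field.

Barron (1986) proved the central limit theorem in the sense of entropy. For sample maxima, de Haan and Resnick (1982) prove convergence of densities, Johnson (2020) proves convergence to the Gumbel law in relative entropy, and Falk et al. (2020) treat total variation in the multivariate case, all under conditions of von Mises type. Cardone et al. (2022) study central order statistics. Ravi and Saeb (2014) and Saeb (2024) study entropy convergence of the $k^{th}$ extreme when the underlying pdf is nonincreasing. These results concern iid samples, for which the pdf of an order statistic has an explicit formula.

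Our starting point is the idea in the last two papers that a shape condition can turn weak convergence into entropy convergence. We show that it works without independence. For a set $S$ of indices let $M_S=\max_{i\in S}X_i$, with $M_\emptyset=-\infty$. We call $X$ \emph{max log-concave} if
\begin{equation}\label{mlc}
F_S(t)=P(M_S\leq t)\ \text{ is a log-concave function of $t\in\Real$ for every } S.
\end{equation}
A df with a nonincreasing pdf is log-concave, so the samples of Saeb (2024) satisfy (\ref{mlc}). By Theorem \ref{prek}, so does $(\varphi_1(W),\ldots,\varphi_d(W))$ whenever $W$ has a log-concave law and the $\varphi_i$ are convex. This includes Gaussian vectors with any mean and covariance, and uniform distributions on convex bodies.

For $k=1$, condition (\ref{mlc}) gives regularity of the density by elementary convexity; regularity of Gaussian maxima goes back to Tsirelson (1975). For $k\geq2$ the set $\{x:x^{(k)}\leq t\}$ is not convex, and inclusion--exclusion expresses its probability through about $d^{k-1}$ functions $F_S$ with alternating signs. The closest result known to us is that of Kozbur (2021). For centred Gaussian vectors with unit variances, he shows that the sum of the pdfs of the first $k$ extremes is the normal pdf times a monotone function, and deduces an anticoncentration bound. Weak convergence is also known to imply convergence in total variation, subject to nondegeneracy, for laws which are themselves log-concave (Brehm et al. (2002), Meckes and Meckes (2014)) and for Gaussian polynomials of bounded degree (Nourdin and Poly (2013)). The $k^{th}$ extreme is in general of neither kind.

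In this article we prove that, under (\ref{mlc}), the law of $X^{(k)}$ is within $\epsilon$ of a signed sum of monotone pieces whose number is polynomial in $\log(1/\epsilon)$ and independent of $d$. The limit theorems follow from this. The proof uses random sampling of the coordinates, as Clarkson and Shor (1989) did for levels of arrangements, together with polynomial interpolation. It also removes influential coordinates one at a time, in the spirit of the spread set argument of Alweiss et al. (2021). Section 2 states the results and Section 3 proves them. The appendix collects quoted theorems and three auxiliary lemmas.

We write $\Law(Y)$ for the law of $Y$, identify a df with its law, and put $\|\sigma\|=|\sigma|(\Real)$ for a signed measure $\sigma$. Weak convergence is denoted by $\Rightarrow$, and $x^\pm=\max(\pm x,0)$. Rvs $Y_n\geq0$ are called uniformly integrable if $\lim_{v\to\infty}\limsup_nE(Y_n-v)^+=0$. The positive constants $c$ and $C$ may change from line to line.

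\section{Main Results}

The integer $k\geq1$ is fixed throughout. In limit theorems $X_n=(X_{n,1},\ldots,X_{n,d_n})$ is a random vector with $d_n\geq k$, and
\[
T_n=X_n^{(k)} .
\]
The pdf of $T_n$, when it exists, is $g_n$. Norming constants are absorbed into $X_n$, since (\ref{mlc}) is preserved by $X_i\mapsto(X_i-b)/a$ with $a>0$.

A finite measure is \emph{decreasing, with origin} $a\in\Real$, if it equals $p\,\delta_a+w(x)1_{\{x>a\}}dx$, where $p\geq0$ and $w\geq 0$ is nonincreasing on $(a,\infty)$. A signed measure has \emph{size at most} $L$ if it is a sum of at most $L$ terms $\pm\nu$, each $\nu$ decreasing with mass at most $1$. Restriction to an interval does not increase the size. The first lemma is the main step of the paper.

\begin{lem}\label{dec}
There is a constant $C$ depending only on $k$ with the following property. For every max log-concave vector $X$, of any dimension $d\geq k$, and every $0<\epsilon\leq1$, there is a signed measure $\sigma$ of size at most $C\log^C(e/\epsilon)$ such that
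\[
\|\Law(X^{(k)})-\sigma\|\leq\epsilon .
\]
\end{lem}

The second lemma controls the lower tail when each single coordinate is negligible.

\begin{lem}\label{tail}
Let the $X_n$ be max log-concave and let $T_n\Rightarrow G$ for some df $G$. Suppose that $\max_iP(X_{n,i}>t)\to0$ for every $t\in\Real$. Then there are $c,C>0$ such that, for all large $n$,
\[
P(T_n\leq t)\leq Ce^{ct},\qquad t\in\Real .
\]
If $G$ has pdf $\lambda^{(k)}$, then $c$ can be taken arbitrarily large.
\end{lem}

\begin{thm}\label{main}
Let the $X_n$ be max log-concave and let $T_n\Rightarrow G$ for some continuous df $G$.
\begin{enumerate}
\item[(i)] The df $G$ has a pdf $g$, and $\|\Law(T_n)-G\|\to0$.
\item[(ii)] Suppose that $T_n$ has a pdf $g_n$ and that $\log(1+|T_n|)$ is uniformly integrable. Then $h(g)$ is finite and $h(g_n)\to h(g)$ if and only if $\log^+g_n(T_n)$ is uniformly integrable.
\end{enumerate}
\end{thm}

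\begin{rem}
Part (i) fails if $k$ may grow. Let $W$ be uniform on $(0,1)$, and take the $2n$ coordinates $j/n$ and $n^3(W-j/n)$, $1\leq j\leq n$. With probability tending to one, the $n^{th}$ largest equals $\lceil nW\rceil/n$. It converges to the uniform law weakly but not in total variation.

The condition in (ii) is not automatic. If $W_1,W_2$ are independent standard normal rvs, the maximum of $W_1$ and $-n+\exp(-e^{n^2})W_2$ is asymptotically standard normal, but its entropy tends to $-\infty$.
\end{rem}

Thus entropy convergence can fail only through events of vanishing probability. The next two theorems exclude such a failure in two large classes. Neither has a condition on the correlations.

\begin{thm}\label{ident}
Let the $X_n$ be max log-concave with $d_n\to\infty$. Suppose that the coordinates of $X_n$ have a common log-concave pdf, which may depend on $n$, and that
\begin{equation}\label{mean}
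\sup_n\,d_nP(X_{n,1}>t)<\infty\qquad\text{for every }t\in\Real .
\end{equation}
If $T_n\Rightarrow G$ for some df $G$, then $G$ has a pdf $g$ of finite entropy, $g_n\to g$ in $L^1$, and $h(g_n)\to h(g)$. Moreover $D(g_n\|g)\to0$ if
\begin{enumerate}
\item[(i)] $g=\lambda^{(k)}$, or
\item[(ii)] $g=\psi_\alpha^{(k)}$ and $T_n\leq0$ almost surely.
\end{enumerate}
\end{thm}

Condition (\ref{mean}) holds under the usual normalization $n(1-F(a_nt+b_n))\to-\log H(t)$ with $H$ Gumbel or Weibull. For Gaussian vectors it can be replaced by conditions suited to logarithmically correlated fields.

\begin{thm}\label{gauss}
Let $X_{n,i}=(W_{n,i}-b_n)/a_n$, where $a_n>0$ and $W_n$ is a centred Gaussian vector of dimension $d_n\to\infty$ with standard deviations $s_{n,i}$. Suppose that, for a constant $A>0$,
\[
\log d_n\leq A\,b_n/a_n,\qquad \min_is_{n,i}\geq a_nd_n^{-A},\qquad \max_is_{n,i}=o(b_n),
\]
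and that $\log(1+T_n^+)$ is uniformly integrable. If $T_n\Rightarrow G$ for some df $G$, then $G$ has a pdf $g$ of finite entropy, $g_n\to g$ in $L^1$, and $h(g_n)\to h(g)$.
\end{thm}

We turn to rates. For $A\geq1$ and $0<\theta\leq1$, let $\mathcal R(A,\theta)$ be the set of pdfs $f$ with $\int f^{1+\theta}dx+\int|x|^\theta f\,dx\leq A$.

\begin{thm}\label{rate}
Let $G$ be a limit law as in Theorem \ref{main}, with pdf $g\in\mathcal R(A,\theta)$. Let $X$ be a max log-concave vector of any dimension $d\geq k$, and put
\[
\Delta=\sup_x|P(X^{(k)}\leq x)-G(x)|,\qquad \omega(\Delta)=C\sqrt\Delta\,\log^C(e/\Delta),
\]
with $\omega(0)=0$. For a suitable $C$ depending only on $k$, $A$ and $\theta$:
\begin{enumerate}
\item[(i)] $\|\Law(X^{(k)})-G\|\leq\omega(\Delta)$;
\item[(ii)] if $X^{(k)}$ has a pdf $f\in\mathcal R(A,\theta)$, then $|h(f)-h(g)|\leq\omega(\Delta)$;
\item[(iii)] if in addition $\int_{\{f>0\}} fg^{-\theta}dx\leq A$, then $D(f\|g)\leq\omega(\Delta)$.
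\end{enumerate}
The exponent $1/2$ is optimal in all three bounds when $k\geq2$:
\begin{enumerate}
\item[(iv)] for $k\geq2$, $g=\lambda^{(k)}$, $\theta=1/2$ and some $A$, there are max log-concave vectors in $\Real^k$ satisfying all the above conditions, with $\Delta>0$ arbitrarily small, for which each of the three left sides is at least $c\sqrt\Delta$, where $c=c(k)>0$.
\end{enumerate}
\end{thm}

The following corollary strengthens known weak limit theorems, which are quoted in Theorem \ref{weak}.

\begin{cor}\label{appl}
\begin{enumerate}
\item[(i)] Let $(W_i)$ be a stationary sequence of jointly Gaussian standard normal rvs with $E(W_1W_{n})\log n\to0$. Let $X_{n,i}=(W_i-b_n)/a_n$ for $i\leq n$, where $a_n=(2\log n)^{-1/2}$ and $b_n=a_n^{-1}-\frac12a_n\log(4\pi\log n)$. Then $h(g_n)\to h(\lambda^{(k)})$ and $D(g_n\|\lambda^{(k)})\to0$.
\item[(ii)] Let $\gamma_1,\ldots,\gamma_n$ be the gaps between consecutive eigenangles of a Haar distributed $n\times n$ unitary matrix. The conclusions of (i) hold for
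\[
X_{n,i}=\tfrac14\sqrt{2\log n}\,\big(n\gamma_i-\sqrt{32\log n}\,\big)-\tfrac38\log(2\log n)-c_1,
\]
where $c_1$ is the constant of Feng and Wei (2018).
\item[(iii)] For the same gaps and $X_{n,i}=-(72\pi)^{-1/3}n^{4/3}\gamma_i$, we have $h(g_n)\to h(\psi_3^{(k)})$ and $D(g_n\|\psi_3^{(k)})\to0$.
\item[(iv)] Let $W_n$ be the discrete Gaussian free field on $(0,n)^2\cap\mathbb Z^2$, whose covariance is the Green function of simple random walk killed on exit. Let $X_{n,i}=W_{n,i}-b_n$, where $b_n=\sqrt{2/\pi}\,(2\log n-\frac34\log\log n)$. Then $g_n$ converges in $L^1$ to a pdf $g$ of finite entropy, and $h(g_n)\to h(g)$.
\end{enumerate}
\end{cor}

\section{Proofs}

A \emph{$z$-thinning} of a finite set $I$ is the random subset obtained by deleting each element with probability $z$, independently of the other elements and of the vector under study.

\begin{proof}[\textbf{Proof of Lemma \ref{dec}}]
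Fix an integer $m\geq k+1$ and put
\[
\zeta=(8m^2)^{-k},\quad \eta=\frac{\zeta^2}{km},\quad R=\lceil m/\eta\rceil,\quad V=(2m)^{2k},\quad K=\lceil\log(2^m/\zeta)\rceil .
\]
Each of $R$, $V$, $K$ is at most a power of $m$ with exponent depending only on $k$.

We work with a larger family of statistics. For disjoint index sets $B,I$ and $j\geq1$, take the maximum of $M_B$ and the $j^{th}$ largest of $(X_i)_{i\in I}$, the latter being $-\infty$ if $|I|<j$. Let $\mu_j^{B,I}$ be the restriction to $\Real$ of its law. The statistic is at most $t$ exactly on the event
\[
\Omega_j^{B,I}(t)=\{M_B\leq t,\ |N_I(t)|<j\},\qquad N_I(t)=\{i\in I:X_i>t\}.
\]
Put $\Omega_0^{B,I}(t)=\emptyset$ and $\mu_0^{B,I}=0$. For $i\in I$ let $B'=B\cup\{i\}$ and $I'=I\setminus\{i\}$. Then
\begin{align*}
\Omega_j^{B,I}(t)\cap\{X_i\leq t\}&=\Omega_j^{B',I'}(t),\\
\Omega_j^{B,I}(t)\cap\{X_i> t\}&=\Omega_{j-1}^{B,I'}(t)\setminus\Omega_{j-1}^{B',I'}(t),
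\end{align*}
and the last difference is one of nested events. Hence
\begin{equation}\label{move}
\mu_j^{B,I}=\mu_j^{B',I'}+\mu_{j-1}^{B,I'}-\mu_{j-1}^{B',I'}.
\end{equation}

\textbf{Part I.} We first express $\mu_j^{B,I}$, for $j\leq k$, through maxima. Let $S$ be a $z$-thinning of $I$, and let $\pi_z$ be the restriction to $\Real$ of the law of $M_{B\cup S}$, with $S$ random. List $I$ in decreasing order of the $X_i$, breaking ties by index. The first retained element has rank $l\leq|I|$ with probability $(1-z)z^{l-1}$, and none is retained with probability $\sum_{l>|I|}(1-z)z^{l-1}$. Therefore
\begin{equation}\label{gen}
\pi_z=(1-z)\sum_{l\geq1}z^{l-1}\mu_l^{B,I}.
\end{equation}
Take the nodes $z_s\in[1/(8m^2),1/2]$ and weights $v_s$ of Lemma \ref{cheb}, so that $\sum_s|v_s|\leq V$. The sum $\sum_sv_sz_s^{l-1}$ equals $1_{\{l=j\}}$ for $l\leq m$, and has modulus at most $V2^{1-l}$ for $l>m$. Thus
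\begin{equation}\label{extract}
\Big\|\mu_j^{B,I}-\sum_{s=1}^m\frac{v_s}{1-z_s}\,\pi_{z_s}\Big\|\leq2V2^{-m}.
\end{equation}

\textbf{Part II.} Fix $1\leq j\leq k$. Call $(B,I)$ \emph{spread at} $t$ if the event $\Omega=\Omega_j^{B,I}(t)$ satisfies
\[
P(\Omega)\geq2^{-m},\qquad P(X_i>t\mid\Omega)\leq\eta\quad\text{for all }i\in I .
\]
We claim that in this case the restriction of $\mu_j^{B,I}$ to $(t,\infty)$ is within $4V2^{-m}$ of a signed measure of size at most $4mVK$.

Let $z$ be one of the nodes. For a fixed set $S\subset I$ put $Y(S)=P(N_I(t)\cap S=\emptyset\mid\Omega)$, and call $S$ good if $Y(S)\geq\zeta$. For a $z$-thinning, $EY(S)\geq z^{j-1}\geq2\zeta$. Lemma \ref{conc}, applied under $P(\,\cdot\mid\Omega)$, shows that $S$ fails to be good with probability at most $\exp(-2\zeta^2/(k\eta))=e^{-2m}\leq2^{-m}$.

For good $S$, the function $F=F_{B\cup S}$ satisfies $F(t)\geq P(\Omega)Y(S)\geq2^{-m}\zeta$. By (\ref{mlc}), $\log F$ is finite and concave on $(t,\infty)$. Its right derivative $r$ is nonnegative and nonincreasing, and $\int_t^\infty r\,dx\leq K$. On $(t,\infty)$ the measure $dF$ has density
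\[
Fr=r-(1-F)r .
\]
Both $r$ and $(1-F)r$ are nonnegative and nonincreasing, with integral at most $K$. These properties survive when we sum over the good sets $S$, weighted by their probabilities. So the restriction of $\pi_z$ to $(t,\infty)$ is within $2^{-m}$ of the difference of two decreasing measures with origin $t$ and mass at most $K$.

Insert this in (\ref{extract}). The coefficients there have total modulus at most $2V$, so the total error is at most $4V2^{-m}$. We obtain $2m$ decreasing measures of mass at most $2VK$, and split each into $2VK$ equal parts. This proves the claim.

\textbf{Part III.} Let $L_0=0$ and $L_j=4RL_{j-1}+4mVK+2$. We prove by induction on $j\leq k$ that every $\mu_j^{B,I}$ is within $L_j2^{-m}$ of a signed measure of size at most $L_j$. The case $j=0$ is trivial. Let $j\geq1$ and $\mu=\mu_j^{B,I}$.

For each $t\in\Real$ run the following procedure, starting from $(B,I)$.
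\begin{itemize}
\item If the event $\Omega_j(t)$ of the current pair has probability less than $2^{-m}$, stop and call $t$ \emph{low}.
\item If the current pair is spread at $t$, stop and call $t$ \emph{high}.
\item Otherwise move the first index $i$ in the second set with $P(X_i>t\mid\Omega_j(t))>\eta$ to the first set, and repeat.
\end{itemize}
A move multiplies $P(\Omega_j(t))$ by at most $1-\eta$, and $(1-\eta)^R<2^{-m}$. The procedure therefore stops after at most $R$ moves, at a pair $(B_t,I_t)$. By (\ref{move}), $\mu-\mu_j^{B_t,I_t}$ is a signed sum of at most $2R$ measures of rank $j-1$. By induction it is within $2RL_{j-1}2^{-m}$ of a signed measure of size at most $2RL_{j-1}$. If $t$ is low, then $\mu_j^{B_t,I_t}((-\infty,t])<2^{-m}$. If $t$ is high, Part II applies to $\mu_j^{B_t,I_t}$. This gives two statements.
\begin{enumerate}
\item[(a)] For low $t$, the restriction of $\mu$ to $(-\infty,t]$ is within $(2RL_{j-1}+1)2^{-m}$ of a signed measure of size at most $2RL_{j-1}$.
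\item[(b)] For high $t$, the restriction of $\mu$ to $(t,\infty)$ is within $(2RL_{j-1}+4V)2^{-m}$ of a signed measure of size at most $2RL_{j-1}+4mVK$.
\end{enumerate}
Let $t^*$ be the infimum of the high points. Every $t<t^*$ is low. If $t^*$ is finite, choose a low $t'<t^*$ and a high $t''\geq t^*$ so close to $t^*$ that $\mu((t',t'']\setminus\{t^*\})\leq2^{-m}$. Use (a) at $t'$ and (b) at $t''$, and keep the atom of $\mu$ at $t^*$, which has size at most $1$. The total error is at most $L_j2^{-m}$ and the total size is at most $L_j$. If $t^*=+\infty$, use (a) alone, at a point with $\mu((t',\infty))\leq2^{-m}$. If $t^*=-\infty$, use (b) alone, at a high point with $\mu((-\infty,t''])\leq2^{-m}$. The induction is complete.

Finally, take $j=k$, $B=\emptyset$ and $I=\{1,\ldots,d\}$. We have $L_k\leq m^{C}$ with $C=C(k)$, and so $L_k2^{-m}\leq\epsilon$ for some $m\leq C'(k)\log(e/\epsilon)$.
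\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{tail}}]
Fix an integer $r>4k$ and let $z=k/r$. Choose continuity points $t_0<t_1$ of $G$ with $G(t_0)\leq z^k$ and $G(t_1)>1/2$. Let $N(t)=\{i:X_{n,i}>t\}$, and let $N^*$ be the set of indices of the $k$ largest coordinates, with ties broken by index. For any fixed set $S$,
\begin{align*}
F_S(t_1)&\geq P(T_n\leq t_1,\ N(t_1)\cap S=\emptyset),\\
F_S(t_0)&\leq P(T_n\leq t_0)+P(T_n>t_0,\ N^*\cap S=\emptyset).
\end{align*}
Apply Lemma \ref{conc} to the last term in each line, with $\eta=\max_iP(X_{n,i}>t_0)\to0$. For a $z$-thinning $S$ and each $u>0$, with probability tending to one,
\[
F_S(t_1)\geq z^{k-1}G(t_1)-u,\qquad F_S(t_0)\leq2z^k+u .
\]
For small $u$ these give $F_S(t_0)\leq4zF_S(t_1)$. By log-concavity we then have
\begin{equation}\label{slope}
F_S(t)\leq e^{c(t-t_0)},\qquad c=\frac{\log(1/(4z))}{t_1-t_0}>0,
\end{equation}
for $t\leq t_0$. For $t>t_0$ this inequality is trivial.

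Now give the indices independent uniform labels in $\{1,\ldots,r\}$. For each set $J$ of $k$ labels, let $S_J$ consist of the indices whose labels are not in $J$. Each $S_J$ is a $z$-thinning. So for large $n$ we can fix a labelling for which all $\binom rk$ sets $S_J$ satisfy (\ref{slope}). If $T_n\leq t$, then $|N(t)|<k$, and hence $M_{S_J}\leq t$ for some $J$. Therefore $P(T_n\leq t)\leq\binom rke^{c(t-t_0)}$.

If $G$ has pdf $\lambda^{(k)}$, then $G(t)$ is the probability that a Poisson rv of mean $e^{-t}$ is less than $k$, so $G(t)\leq2^k\exp(-e^{-t}/2)$. We may keep $t_1$ fixed and take $t_0=-\log(2k\log(2/z))$. Then $c\to\infty$ as $r\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\textbf{Case (i).} Fix $0<\epsilon<1$. By Lemma \ref{dec}, $\Law(T_n)$ is within $\epsilon$ of some $\sigma_n=\sum_{i=1}^L\pm\nu_{n,i}$, where the $\nu_{n,i}$ are decreasing with mass at most $1$ and $L$ does not depend on $n$. From any given subsequence extract one along which the signs are constant and the origin $a_{n,i}$ of $\nu_{n,i}$ tends to some $a_i\in[-\infty,\infty]$ for each $i$.

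As $G$ is continuous, there is a finite union $U$ of compact intervals which contains no $a_i$ and has $G(U)>1-\epsilon$. For large $n$ we have $P(T_n\notin U)<\epsilon$. Also, on each interval of $U$, the measure $\nu_{n,i}$ has a nonincreasing density bounded by $1/\mathrm{dist}(a_{n,i},U)$, and this bound stays bounded as $n\to\infty$. By Helly's selection theorem and bounded convergence, the restrictions of $\sigma_n$ to $U$ converge in norm, along a further subsequence, to an absolutely continuous signed measure $\sigma$.

Along this subsequence $\limsup\|\Law(T_n)-\sigma\|\leq2\epsilon$. The norm is lower semicontinuous under weak convergence, so $\|G-\sigma\|\leq2\epsilon$. Hence the singular part of $G$ has mass at most $2\epsilon$, and $\limsup\|\Law(T_n)-G\|\leq4\epsilon$ along the subsequence. Since the initial subsequence and $\epsilon$ were arbitrary, (i) follows.

\textbf{Case (ii).} For $v>0$ let $\phi_v(u)=u\max(-v,\min(\log u,v))$. This function is $(v+1)$-Lipschitz on $[0,\infty)$. For a pdf $f$ put $Q_v^\pm(f)=\int f\,(\pm\log f-v)^+dx$. When $Q_v^-(f)<\infty$,
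\begin{equation}\label{split}
-h(f)=\int\phi_v(f)\,dx+Q_v^+(f)-Q_v^-(f).
\end{equation}
With $q(x)=e^{-v/2}(1+|x|)^{-2}$ we have $-\log f-v=\log(q/f)+2\log(1+|x|)-v/2$ and $f\log^+(q/f)\leq q$. Thus
\begin{equation}\label{Qminus}
Q_v^-(f)\leq2e^{-v/2}+\int f(x)\big(2\log(1+|x|)-v/2\big)^+dx .
\end{equation}
The logarithmic moment condition now gives $\lim_v\limsup_nQ_v^-(g_n)=0$. By (i), $\int\phi_v(g_n)\to\int\phi_v(g)$. By (i) and Fatou's lemma, $Q_v^\pm(g)\leq\limsup_nQ_v^\pm(g_n)$.

Uniform integrability of $\log^+g_n(T_n)$ means that $\lim_v\limsup_nQ_v^+(g_n)=0$. If it holds, (\ref{split}) shows that $h(g)$ is finite, and letting first $n$ and then $v$ tend to infinity gives $h(g_n)\to h(g)$. Conversely, suppose that $h(g_n)\to h(g)\in\Real$. Then $Q_v^+(g)\to0$ as $v\to\infty$, and (\ref{split}) gives
\[
\limsup_nQ_v^+(g_n)\leq Q_v^+(g)+\limsup_nQ_v^-(g_n)\longrightarrow0 .\qedhere
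\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ident}}]
Let $p_n$ and $P_n$ be the pdf and df of $X_{n,1}$. Put $\rho_n=d_np_n$ and $\tau_n=d_n(1-P_n)$. Since $T_n$ equals one of the coordinates, it has a pdf $g_n\leq\rho_n$. By Theorem \ref{prek}, $P_n$ and $\tau_n$ are log-concave. Below, $n$ is large and bounds on densities hold almost everywhere.

Choose $t_0<t_1$ with $P(t_0<T_n\leq t_1)\geq1/2$, and let $K=\sup_n\tau_n(t_0-2)$, which is finite by (\ref{mean}). Then $\tau_n(t_0)-\tau_n(t_1)\geq1/2$, so $\tau_n(t_1)\leq(1-1/(2K))\tau_n(t_0)$. Log-concavity gives
\[
P(T_n>t)\leq\tau_n(t)\leq Ce^{-ct},\qquad t\geq t_1 .
\]
For $t<t_0-1$, concavity of $\log\tau_n$ gives
\[
\frac{\rho_n(t)}{\tau_n(t)}\leq\log\frac{\tau_n(t_0-1)}{\tau_n(t_0)}\leq\log(2K).
\]
On integrating this, we find that $\tau_n(t)$, and hence $\rho_n(t)$, is at most $Ce^{C|t|}$ in this range. For $t>t_0-1$, concavity of $\log P_n$ gives
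\[
p_n(t)\leq\frac{p_n(t)}{P_n(t)}\leq\log\frac{P_n(t_0-1)}{P_n(t_0-2)}\leq-\log\Big(1-\frac K{d_n}\Big)\leq\frac{2K}{d_n}.
\]
Lemma \ref{tail} applies by (\ref{mean}), since $d_n\to\infty$. Altogether,
\begin{equation}\label{bounds}
g_n(x)\leq Ce^{C|x|},\qquad P(|T_n|>|x|)\leq Ce^{-c|x|},\qquad x\in\Real .
\end{equation}
The first bound shows that $G$ is continuous. The two together show that $\log(1+|T_n|)$ and $\log^+g_n(T_n)$ are uniformly integrable. Theorem \ref{main} now gives the first assertion.

It remains to treat $D(g_n\|g)=-h(g_n)-E\log g(T_n)$. Up to an additive constant, $-\log g(x)$ is $kx+e^{-x}$ in case (i), and $|x|^\alpha-(\alpha k-1)\log|x|$ for $x<0$ in case (ii). In both cases $\log g(T_n)$ is bounded in $L^2$ for large $n$. This follows from (\ref{bounds}), together with Lemma \ref{tail} with $c\geq3$ in case (i). Hence $E\log g(T_n)\to-h(g)$, and $D(g_n\|g)\to0$.
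\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{gauss}}]
For fixed $t$ we have $a_nt+b_n\sim b_n$. Since $\max_is_{n,i}=o(b_n)$, Lemma \ref{tail} applies, and $T_n^-$ is uniformly integrable.

Formula (\ref{gen}) with $z=1/2$ and $B=\emptyset$ gives $\Law(T_n)\leq2^k\pi_{1/2}$. The measure $\pi_{1/2}$ is a mixture, of total weight at most one, of laws of maxima of subvectors. By Lemma \ref{naz}, for $x\geq-b_n/(2a_n)$,
\[
g_n(x)\leq2^k\,\frac{6a_n\log d_n}{a_nx+b_n}\leq12\cdot2^kA .
\]
For $x<-b_n/(2a_n)$ we have $\log d_n\leq2A|x|$. Bounding $g_n$ by the sum of the marginal pdfs, we get
\[
g_n(x)\leq\sum_i a_n/s_{n,i}\leq d_n^{1+A}\leq e^{2A(1+A)|x|}.
\]
So $g_n(x)\leq Ce^{Cx^-}$ on $\Real$. Thus $G$ is continuous, and both $\log^+g_n(T_n)$ and $\log(1+|T_n|)$ are uniformly integrable. Apply Theorem \ref{main}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rate}}]
We may assume $\Delta>0$. Write $\mu=\Law(X^{(k)})$.

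\textbf{Case (i).} By Theorem \ref{main}, $G$ is a limit in norm of laws to which Lemma \ref{dec} applies. So there is a signed measure $\sigma$ of size at most $L\leq C\log^C(e/\Delta)$ with $\|\mu-G-\sigma\|\leq\Delta$. In particular $|\sigma(J)|\leq3\Delta$ for every interval $J$. Put $u=\Delta^{2/\theta}$ and $R=\Delta^{-1/\theta}$. By H\"older's inequality, $G$ gives mass at most $A\Delta$ to each interval of length $u$. By the moment bound, the same holds for $\{|x|\geq R\}$.

The origins of the terms of $\sigma$ cut $[-R,R)$ into at most $L+1$ intervals $[a,b)$ with no origin in $(a,b)$. From each of these remove $[a,a+u]$, and cut what remains at the points $a+2^su$, $s\geq1$. We obtain at most $(L+1)\lceil\log_2(2R/u)\rceil$ intervals $J$. The rest of the line has $(\mu+G)$-mass at most $(L+2)(2A+2)\Delta$.

Consider one such $J$, of length $\ell$. Its distance from $a$ is at least $\ell$. Each decreasing measure in $\sigma$ therefore has on $J$ a nonincreasing density, possibly zero, bounded by $1/\ell$. So $\sigma$ has on $J$ a density $w$ whose supremum norm and total variation are each at most $L/\ell$. The primitive of $w$ vanishing at the left end of $J$ is bounded in modulus by $3\Delta$. Integration by parts and the Cauchy--Schwarz inequality give
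\[
\int_Jw^2dx\leq3\Delta\cdot\frac{2L}\ell,\qquad |\sigma|(J)\leq\sqrt{6L\Delta}.
\]
Summing over $J$, we obtain
\[
\|\mu-G\|\leq\Delta+(L+2)(2A+2)\Delta+(L+1)\lceil\log_2(2R/u)\rceil\sqrt{6L\Delta},
\]
which proves (i).

\textbf{Case (ii).} Take $v=(4/\theta)\log(e/\Delta)$. Use $y^+\leq e^{sy}/s$ with $s=\theta$ in the definition of $Q_v^+$, and with $s=\theta/2$ in (\ref{Qminus}). This gives $Q_v^++Q_v^-\leq Ce^{-\theta v/4}\leq C\Delta$ for every pdf in $\mathcal R(A,\theta)$. By (\ref{split}),
\[
|h(f)-h(g)|\leq(v+1)\|\mu-G\|+C\Delta,
\]
and (i) applies.

\textbf{Case (iii).} Keep the same $v$, and write $D(f\|g)=\int\big(f\log(f/g)-f+g\big)dx$. Where $f\leq g$, the integrand is at most $g-f$. Where $g<f\leq e^vg$, it is at most $(f-g)\log(f/g)\leq v(f-g)$. Elsewhere it is at most
\[
f\log(f/g)\leq(4/\theta)e^{-\theta v/4}f\,(f/g)^{\theta/2}.
\]
By the Cauchy--Schwarz inequality, $\int f(f/g)^{\theta/2}\leq(\int f^{1+\theta})^{1/2}(\int fg^{-\theta})^{1/2}\leq A$. Hence $D(f\|g)\leq v\|\mu-G\|+C\Delta$, and (i) applies again.

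\textbf{Case (iv).} Let $R>0$ be large, so that $G(R)\geq1/2$ and $\delta=g(R+1)\leq1$. On $[0,\infty)$ we have $-k\leq(\log g)'\leq0$, so $\delta\leq g\leq e^k\delta$ on $[R,R+1]$. With $N=\lceil1/\delta\rceil$ define
\[
p(x)=\frac\delta{100}\sin\big(2\pi N(x-R)\big)1_{[R,R+1]}(x),\qquad f=g+p .
\]
Then $f$ is a pdf and $f\leq2g$. So the conditions of (ii) and (iii) hold with $\theta=1/2$ and some $A$ independent of $R$. The df $F$ of $f$ satisfies $F\geq G$, with equality outside $(R,R+1)$, and
\[
\sup_x|F(x)-G(x)|=\frac{\delta}{100\pi N}\leq\delta^2 .
\]

Let $U$ be uniform on $(0,1)$ and put $Y=F^{-1}(U)$, $Z=G^{-1}(U)$. Then $Y=Z$ when $Z<R$, and $R\leq Y\leq Z$ otherwise. Let $\xi$ be an independent standard exponential rv, and set
\[
X_1=Z,\qquad X_2=\begin{cases}Y,&Z\geq R,\\ R+\xi,&Z<R,\end{cases}\qquad X_3=\cdots=X_k=\max(X_1,X_2).
\]
Then $X^{(k)}=\min(X_1,X_2)=Y$ has pdf $f$, and $0<\Delta\leq\delta^2$.

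Every $M_S$ with $S\neq\emptyset$ is one of $X_1$, $X_2$ and $\max(X_1,X_2)$. The first has the log-concave pdf $g$. The other two are supported on $[R,\infty)$, where their pdfs are
\[
G(R)e^{R-x}+g(x)+p(x)\qquad\text{and}\qquad G(R)e^{R-x}+g(x).
\]
Both are nonincreasing there, because $p$ is continuous and $|p'|\leq4\pi/100<1/(2e)$. So $X$ is max log-concave.

Finally $\int|p|=\delta/(50\pi)$. Since $(1+y)\log(1+y)-y\geq y^2/4$ for $|y|\leq1$, we have $D(f\|g)\geq\int p^2/(4g)\geq c\delta$. Integration by parts gives
\[
h(g)-h(f)=D(f\|g)-\int_R^{R+1}(F-G)(\log g)'dx\geq c\delta-k\delta^2 .
\]
As $\delta\geq\sqrt\Delta$ and $\delta\to0$ when $R\to\infty$, (iv) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{appl}}]
In each case $T_n$ converges weakly by Theorem \ref{weak}.

\textbf{Case (i).} Here $nP(X_{n,1}>t)\to e^{-t}$, so Theorem \ref{ident} applies.

\textbf{Cases (ii) and (iii).} The rv $T_n$ does not depend on how the gaps are numbered. Number them counterclockwise from an eigenvalue chosen uniformly at random. By Weyl's formula, their joint density on the simplex $\{\gamma_i>0,\ \sum\gamma_i=2\pi\}$ is proportional to
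\[
\prod_{1\leq i<j\leq n}\sin^2\Big(\frac{\gamma_i+\cdots+\gamma_{j-1}}2\Big).
\]
This law is invariant under cyclic shifts. It is log-concave because $\log\sin$ is concave on $(0,\pi)$. By Theorem \ref{prek}, $X_n$ is max log-concave and its coordinates have a common log-concave pdf.

It remains to check (\ref{mean}). In (ii), $nP(X_{n,1}>t)\leq E\sum_i(X_{n,i}-t+1)^+$, which is bounded by Theorem \ref{weak}. For (iii), the two-point correlation function of the eigenangles at distance $y$ is
\[
\frac1{4\pi^2}\Big(n^2-\frac{\sin^2(ny/2)}{\sin^2(y/2)}\Big)=\frac1{4\pi^2}\sum_{j,l=1}^n\big(1-\cos((j-l)y)\big)\leq n^4y^2 .
\]
Hence $nP(\gamma_1<u)\leq Cn^4u^3$ for $u>0$, which gives (\ref{mean}). Theorem \ref{ident} applies in both cases.

\textbf{Case (iv).} Here $a_n=1$, $d_n=(n-1)^2$, and all variances lie between $1$ and $C\log n$. The tail bound in Theorem \ref{weak} makes $\log(1+T_n^+)$ uniformly integrable. So Theorem \ref{gauss} applies.
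\end{proof}

\appendix
\section{}

A law is called log-concave if it has a log-concave density on some affine subspace.

\begin{thm}[Pr\'ekopa (1973), Borell (1975)]\label{prek}
A log-concave law $\mu$ satisfies $\mu(sU+(1-s)V)\geq\mu(U)^s\mu(V)^{1-s}$ for convex Borel sets $U,V$ and $0<s<1$. Its affine images are log-concave. In particular, the df and the survival function of a log-concave pdf are log-concave.
\end{thm}

\begin{thm}[McDiarmid (1989)]\label{mcd}
Let $Y$ be a function of finitely many independent rvs which changes by at most $p_i$ when only the $i^{th}$ of them changes. For $u>0$, each of $P(Y-EY\geq u)$ and $P(Y-EY\leq-u)$ is at most $\exp(-2u^2/\sum p_i^2)$.
\end{thm}

\begin{thm}[A. A. Markov; see Rivlin (1990)]\label{markov}
A polynomial $q$ of degree at most $m$ satisfies $\max_{[a,b]}|q'|\leq\frac{2m^2}{b-a}\max_{[a,b]}|q|$.
\end{thm}

\begin{thm}\label{weak}
The following hold in the four cases of Corollary \ref{appl}.
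\begin{enumerate}
\item[(i)] (Leadbetter et al. (1983), Chapters 4 and 5.) $T_n$ converges weakly to the law with pdf $\lambda^{(k)}$.
\item[(ii)] (Feng and Wei (2018), Theorem 1 and its proof.) $T_n$ converges weakly to the law with pdf $\lambda^{(k)}$, and $E\sum_i(X_{n,i}-t)^+\to e^{-t}$ for every $t$.
\item[(iii)] (Ben Arous and Bourgade (2013).) $T_n$ converges weakly to the law with pdf $\psi_3^{(k)}$.
\item[(iv)] (Bramson et al. (2016).) $P(\max_iX_{n,i}>t)\leq Ce^{-ct}$ for $t\geq0$, uniformly in $n$. (Biskup and Louidor (2018), Corollary 2.2 and (2.6).) The process $\sum_i\delta_{X_{n,i}}$ converges in law to a locally finite point process on $\Real$ with infinitely many points. These two facts imply that $T_n$ converges weakly.
\end{enumerate}
\end{thm}

\begin{lem}\label{conc}
Let $\Omega$ be an event and $N$ a random subset of a finite set $I$, with $|N|\leq k$ on $\Omega$. Suppose that $p_i=P(\Omega\cap\{i\in N\})\leq\eta$ for all $i$. For fixed $S\subset I$ let $Y(S)=P(\Omega\cap\{N\cap S=\emptyset\})$. If $S$ is a $z$-thinning of $I$, then $EY(S)=E(z^{|N|}1_\Omega)$ and
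\[
P\big(\pm(Y(S)-EY(S))\geq u\big)\leq\exp\big(-2u^2/(k\eta)\big),\qquad u>0 .
\]
\end{lem}
\begin{proof}
The formula for the mean follows from Fubini's theorem. Adding $i$ to $S$ or removing it changes $Y(S)$ by at most $p_i$, and $\sum p_i^2\leq\eta\sum p_i\leq k\eta$. Apply Theorem \ref{mcd}.
\end{proof}

\begin{lem}\label{cheb}
For integers $1\leq j\leq m$ there are $z_1,\ldots,z_m\in[1/(8m^2),1/2]$ and real $v_1,\ldots,v_m$ such that $\sum_s|v_s|\leq(2m)^{2j}$ and $\sum_sv_sz_s^{l-1}=1_{\{l=j\}}$ for $1\leq l\leq m$.
\end{lem}
\begin{proof}
Take the Chebyshev nodes $z_s=(1+\cos\beta_s)/4$, where $\beta_s=(2s-1)\pi/(2m)$. The smallest is $\frac12\sin^2(\pi/(4m))\geq1/(8m^2)$. Their Lagrange polynomials are
\[
\ell_s\Big(\frac{1+\cos\beta}4\Big)=\frac1m\Big(1+2\sum_{r=1}^{m-1}\cos r\beta_s\cos r\beta\Big),
\]
so $|\ell_s|\leq2$ on $[0,1/2]$. Let $v_s$ be the coefficient of $z^{j-1}$ in $\ell_s(z)$. Applying Theorem \ref{markov} $j-1$ times gives $|v_s|\leq2(4m^2)^{j-1}$. The required identity follows on comparing coefficients in $z^{l-1}=\sum_sz_s^{l-1}\ell_s(z)$.
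\end{proof}

The last lemma is due to Vijaykumar (2026), who obtains the constant $4$ for $d\geq3$ by adapting an argument of Nazarov (2003). We include the argument for completeness.

\begin{lem}\label{naz}
Let $d\geq2$. The maximum of at most $d$ centred, jointly Gaussian rvs with positive variances has a pdf $f$ with $f(t)\leq6(\log d)/t$ for $t>0$.
\end{lem}
\begin{proof}
Discard repeated variables, so that ties have probability zero. Write $W_i=s_i\langle e_i,\xi\rangle$, with $s_i>0$, unit vectors $e_i$ and a standard Gaussian vector $\xi$. Let $\varphi$ and $\bar\Phi$ be the standard normal pdf and survival function. With $u_i=t/s_i$ and $q_i=P(W_j\leq t\text{ for all }j\mid W_i=t)$ we have $tf(t)=\sum_iu_i\varphi(u_i)q_i$.

Consider the polyhedron $\{x:s_j\langle e_j,x\rangle\leq t\text{ for all }j\}$. If the $i^{th}$ constraint does not define a facet, then $q_i=0$. Otherwise, the exterior points whose nearest point in the polyhedron lies in the relative interior of that facet form a set of Gaussian measure $q_i\bar\Phi(u_i)$. These sets are disjoint, so $\sum_iq_i\bar\Phi(u_i)\leq1$.

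Let $u=\sqrt{2\log d}\geq1$. Use $\varphi(u_i)\leq(1+u_i)\bar\Phi(u_i)$ when $u_i\leq u$, and $u_i\varphi(u_i)\leq u\varphi(u)$ otherwise. This gives $tf(t)\leq u(1+u)+du\varphi(u)\leq3u^2$.
\end{proof}

\end{document}
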